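# Kernel-based conditional canonical correlation analysis with a continuous conditioning variable: a Szegő limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** To detect all forms of conditional dependence, the normalized conditional cross-covariance operator is applied to the extended variables $(X,Z)$ and $(Y,Z)$. Its known consistency theorems assume compactness, which then fails whenever $Z$ is continuous. This paper determines what conditional kernel CCA (canonical correlation analysis) computes in that case. With a Gaussian kernel on $Z$, the empirical singular values obey a Szegő law whose limit is formed from the canonical correlations of $X$ and $Y$ given $Z=z$. After renormalization, the standard kernel measure of conditional dependence converges to the conditional mean square contingency, averaged against the equilibrium measure of the support of $Z$. The largest singular value is inconsistent and can be close to one under conditional independence. A second regularization parameter makes it consistent. We also characterize the kernels for which the Szegő law holds.

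*MSC:* 68T05, 62H20, 47B35

*Keywords:* Kernel CCA; Conditional dependence; Szegő limit theorem; Gaussian kernel

## 1. Introduction

Canonical correlation analysis describes the dependence between two random variables by a sequence of maximally correlated pairs of features [12]. In kernel CCA the features range over reproducing kernel Hilbert spaces (RKHSs). Fukumizu, Bach and Gretton [8] proved that its Tikhonov regularized version is consistent when the normalized cross-covariance operator (NOCCO) is compact.

Causal learning calls for the same analysis given a third variable $Z$. For this purpose Fukumizu, Gretton, Sun and Schölkopf [9] introduced the normalized conditional cross-covariance operator (NCCCO) $\mathbf V_{YX|Z}$. Since it can vanish without conditional independence, they passed to the extended variables $\ddot X=(X,Z)$ and $\ddot Y=(Y,Z)$, and proposed the kernel-free measure $I^{\rm COND}=\|\mathbf V_{\ddot Y\ddot X|Z}\|_{\rm HS}^2$. Cai and Sun [6] built a conditional kernel CCA algorithm on the NCCCO and derived rates under source conditions. They asked for simpler conditions, and for guidance on choosing the kernel and the regularization parameter.

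The consistency theorems of [9] and [6] require three NOCCOs to be Hilbert–Schmidt. For the extended variables and a continuous $Z$ this is never true, and $I^{\rm COND}$ takes only the values $0$ and $\infty$ (Proposition 1). To our knowledge, it has remained unknown what the statistic and the algorithm estimate in this case. We answer this question for compactly supported $Z$, under a mean square contingency assumption and without source conditions.

- The empirical spectrum obeys a Szegő law, and the empirical canonical pairs solve the population equations on average (Theorem 1). The law of $Z$ may be singular.
- If $Z$ has a density bounded above and below on a box or a ball, the renormalized statistic has an explicit limit that vanishes exactly under conditional independence. No smoothness is needed (Theorem 2).
- The leading empirical correlation is inconsistent with one regularization parameter and consistent with two (Theorem 3).
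- Two spectral conditions on the kernel of $Z$ are necessary and sufficient for the Szegő law (Theorem 4). The Gaussian kernel satisfies them for every compactly supported law with infinite support (Theorem 5). Kernels with polynomial eigenvalue decay do not.

Earlier work avoids the noncompact operator. Huang [13] estimates the maximal correlation given $Z=z$ by local smoothing. Sheng and Sriperumbudur [15] study the unnormalized operator, which depends on the kernels. Fröhlich et al. [7] extend only one variable and assume compactness. Their operator also detects conditional dependence, but its singular values are not the conditional canonical correlations.

The principle that asymptotic commutation yields a Szegő theorem is classical [1,3,10]. The work here is to establish it for Gaussian eigenspaces under an arbitrary measure, and to show that the regularizers of $\ddot X$, $\ddot Y$ and $Z$ act asymptotically as one cutoff in $z$.

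Section 2 presents the algorithm and the main results, and Section 3 treats general kernels. The proofs are in Section 4, followed by conclusions in Section 5.

## 2. Theoretical background and main results

### 2.1. Brief review of conditional canonical correlations

Let $(X,Y,Z)$ have law $P$, where $X$ and $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. The law $\mu$ of $Z$ has compact infinite support $K\subset\mathbb R^d$, and $\kappa=\max_K|z|$.

The kernels $k_{\mathcal X},k_{\mathcal Y}$ are measurable and bounded by one. Their RKHSs $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$ are separable and dense in $L^2$ of every probability measure. Unless stated otherwise,
$$k_{\mathcal Z}(z,z')=e^{-|z-z'|^2/2}.$$
Other fixed bandwidths are obtained by rescaling $Z$. The extended variables carry the product kernels.

We write $\|\cdot\|_p$ for Schatten norms, so that $\|\cdot\|_2$ is the Hilbert–Schmidt norm. An unlabelled norm is the operator norm or the norm of $L^2(P)$. Bounded functions of $z$ also denote multiplication operators.

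Let $\mathbf E_U$ be conditional expectation given $U$, and let $\mathbf E$ be the projection onto constants. For the extended variables, the problem of [6] is
$$\rho^*=\sup_{f,g}\frac{\mathbb E\,\mathrm{Cov}[f(X,Z),g(Y,Z)\mid Z]}{\mathrm{Var}[f]^{1/2}\,\mathrm{Var}[g]^{1/2}}. \tag{2.1}$$
The numerator is $\langle g,\mathbf Vf\rangle$, where
$$\mathbf V=\mathbf E_{\ddot Y}(I-\mathbf E_Z)\mathbf E_{\ddot X}.$$
Since the RKHSs are dense, $\mathbf V$ represents the NCCCO $\mathbf V_{\ddot Y\ddot X|Z}$ on $L^2(P)$. Likewise, $\mathbf E_{U'}\mathbf E_U-\mathbf E$ represents the NOCCO of $U$ and $U'$.

Let $V_z$ be the NOCCO of the law of $(X,Y)$ given $Z=z$. Its singular values $\rho_1(z)\ge\rho_2(z)\ge\cdots$ are the *local canonical correlations*, and
$$\chi^2(z)=\sum_j\rho_j(z)^2$$
is the mean square contingency of that law.

**Proposition 1.** *We have $\rho^*=\|\mathbf V\|=\operatorname{ess\,sup}\rho_1$, and $\mathbf V=0$ if and only if $X\perp Y\mid Z$. None of the NOCCOs between $\ddot X$, $\ddot Y$ and $Z$ is compact. If $\mu$ has no atoms, then $\mathbf V$ is compact only if it is zero.*

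**Proof.** Disintegration over $z$ shows that $\mathbf V$ is the direct integral of the $V_z$, which gives the first sentence (see also [18]). Each of the three NOCCOs fixes all centered functions of $Z$, and these form an infinite-dimensional space.

If $\mathbf Vf\ne0$, there are $c>0$ and a set of positive measure on which $\|V_zf(\cdot,z)\|\ge c\|f(\cdot,z)\|>0$. Split this set into infinitely many disjoint sets $K_i$ of positive measure. The functions $1_{K_i}f$ are orthogonal and satisfy $\|\mathbf V1_{K_i}f\|\ge c\|1_{K_i}f\|$. □

### 2.2. Conditional kernel CCA algorithm

Let $\Sigma_{U'U}$ be the centered cross-covariance operators, and let $\widehat\Sigma_{U'U}$ be their empirical versions from $m$ i.i.d. observations. For $\varepsilon,\delta>0$ put
$$\widehat{\mathbf V}=(\widehat\Sigma_{\ddot Y\ddot Y}+\varepsilon I)^{-1/2}\Big[\widehat\Sigma_{\ddot Y\ddot X}-\widehat\Sigma_{\ddot YZ}(\widehat\Sigma_{ZZ}+\delta I)^{-1}\widehat\Sigma_{Z\ddot X}\Big](\widehat\Sigma_{\ddot X\ddot X}+\varepsilon I)^{-1/2}.$$
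The modified Tikhonov scheme of [6,9] is the case $\delta=\varepsilon$. Unequal parameters are mentioned in [6] but not analyzed.

Let $\widehat{\mathbf V}\hat\xi_j=\hat\sigma_j\hat\eta_j$ be the singular value decomposition, with $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$. The empirical canonical functions are
$$\hat f_j=(\widehat\Sigma_{\ddot X\ddot X}+\varepsilon I)^{-1/2}\hat\xi_j,\qquad \hat g_j=(\widehat\Sigma_{\ddot Y\ddot Y}+\varepsilon I)^{-1/2}\hat\eta_j .$$
We regard them as elements of $L^2(P)$ after subtracting their means.

For $\delta=\varepsilon$, let $G_U$ be the centered Gram matrices and $R_U=G_U(G_U+m\varepsilon I)^{-1}$. Define
$$\hat I=\|\widehat{\mathbf V}\|_2^2=\operatorname{tr}\big[R_{\ddot Y}(I-R_Z)R_{\ddot X}(I-R_Z)\big],\qquad \hat N=\operatorname{tr}R_Z^2 .$$
Thus $\hat I$ is the statistic of [9], and $\hat N$ is an empirical effective dimension of $Z$.

### 2.3. Consistency analysis

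Let $L$ be the integral operator of $k_{\mathcal Z}$ on $L^2(\mu)$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\varphi_l$. Set
$$n=n(\varepsilon)=\#\{l:\lambda_l\ge\varepsilon\},\qquad \Pi=\Pi_\varepsilon=\sum_{l\le n}\varphi_l\otimes\varphi_l,\qquad d\nu_\varepsilon=\frac1n\sum_{l\le n}\varphi_l^2\,d\mu .$$
The probability measure $\nu_\varepsilon$ weights each point by its leverage score (compare [14]).

**Contingency Assumption (CA).** *There are finite measures $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$ such that the law of $(X,Y)$ given $Z=z$ has a jointly measurable density $w_z(x,y)$ with respect to $\alpha\otimes\beta$. For some $M<\infty$ and all $z\in K$,*
$$u_z:=\int w_z\,d\beta\ge1,\qquad v_z:=\int w_z\,d\alpha\ge1,\qquad \|w_z\|_{L^2(\alpha\otimes\beta)}\le M.$$

We say that CA holds *continuously* if, in addition, $z\mapsto w_z$ is continuous into $L^2(\alpha\otimes\beta)$.

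**Remark 1.** CA does not involve the kernels. In terms of ordinary conditional densities, it holds if
$$\sup_z\iint\frac{p(x,y|z)^2}{\inf_{z'}p(x|z')\,\inf_{z'}p(y|z')}\,dx\,dy<\infty .$$
It covers finitely valued $X,Y$ whose conditional marginal probabilities are bounded below. It also covers
$$X=a(Z)+\xi,\qquad Y=b(Z)+\xi', \tag{2.2}$$
where $a,b$ are bounded and, given $Z=z$, the pair $(\xi,\xi')$ is standard bivariate normal with correlation $r(z)$, $\sup|r|<1$. In this model $\rho_j(z)=|r(z)|^j$, and CA holds continuously when $a,b,r$ are continuous.

**Theorem 1.** *Suppose that CA holds continuously. Take $\delta=\varepsilon=m^{-\theta}$ with $0<\theta<\frac12$. Then almost surely $\hat N/n\to1$, and for every $F(s)=s^2\psi(s)$ with $\psi\in C[0,1]$,*
$$\frac1{\hat N}\sum_jF(\hat\sigma_j)-\int\sum_jF(\rho_j(z))\,d\nu_\varepsilon(z)\longrightarrow0. \tag{2.3}$$
*Moreover, almost surely,*
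$$\sum_j\|\mathbf V\hat f_j-\hat\sigma_j\hat g_j\|^2+\sum_{i,j}\hat\sigma_j^2\big(\langle\hat g_i,\hat g_j\rangle-1_{i=j}\big)^2=o(\hat N), \tag{2.4}$$
*and the same holds with $X$ and $Y$ interchanged.*

For standard supports the weight has a limit, and continuity can be dropped. Let $\nu_K$ be the equilibrium measure of $K$ in the sense of pluripotential theory. For a box it is the product of the arcsine laws of the sides. For the unit ball it has density proportional to $(1-|z|^2)^{-1/2}$ [2].

**Theorem 2.** *Let $K$ be a box or a ball, and let $\mu$ have a Lebesgue density bounded above and away from zero on $K$. Assume CA, and take $\delta=\varepsilon=m^{-\theta}$ with $0<\theta<\frac12$. Then (2.4) holds, and (2.3) holds with $\nu_K$ in place of $\nu_\varepsilon$. Almost surely,*
$$\hat N\sim\frac1{d!}\Big(\frac{\theta\log m}{\log\log m}\Big)^d,\qquad \frac{\hat I}{\hat N}\longrightarrow\int\chi^2(z)\,d\nu_K(z).$$
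*The last limit is zero if and only if $X\perp Y\mid Z$.*

**Remark 2.** The limit is independent of $k_{\mathcal X}$, $k_{\mathcal Y}$ and the bandwidth, so the renormalized statistic has the kernel-free property sought in [9]. It is also independent of the density of $Z$. In model (2.2) with $K=[-1,1]$,
$$\frac{\hat I}{\hat N}\longrightarrow\int_{-1}^1\frac{r(z)^2}{1-r(z)^2}\,\frac{dz}{\pi\sqrt{1-z^2}} .$$
Dependence near the boundary of the support therefore receives the largest weight.

**Remark 3.** The overlap condition $u_z,v_z\ge1$ cannot simply be omitted. Let $Z$ be uniform on $[-1,1]$ and $X=Y=1_{Z>0}$, with Kronecker kernels. The kernel operator of $\ddot X$ is the direct sum of two Gaussian operators. By Section 4.2, each has $(1+o(1))n$ eigenvalues above $\varepsilon$, whereas regression on $Z$ removes only $(1+o(1))n$ dimensions. Lemma 1 and (4.3) below then give $\liminf\hat I/\hat N\ge1$, although $X\perp Y\mid Z$.

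Theorem 1 allows $o(\hat N)$ exceptional singular values. The largest one, which is the output of the algorithm in [6], can be among them.

**Theorem 3.**

*(i) Let $Z$ be uniform on $[-1,1]$, $X=Z+s\xi$ and $Y=Z+s\xi'$, where $\xi,\xi'$ are standard normal and $Z,\xi,\xi'$ are independent. Thus $\rho^*=0$. Use Gaussian kernels and $\delta=\varepsilon=m^{-\theta}$ with $0<\theta<\frac12$. For every $\tau>0$ and all sufficiently small fixed $s>0$,*
$$\liminf_{m\to\infty}\hat\sigma_1\ge1-\tau\quad\text{almost surely.}$$

*(ii) Let $P$ be any law for which CA holds continuously. Take $\varepsilon=m^{-\theta}$ and $\delta=m^{-\theta'}$ with $0<\theta<\theta'<\frac12$. Then almost surely $\|\hat f_1\|,\|\hat g_1\|\le1+o(1)$ and*
$$\hat\sigma_1\to\rho^*,\qquad \langle\hat g_1,\mathbf V\hat f_1\rangle\to\rho^*,\qquad \int(\rho^*-\rho_1(z))(\hat f_1^2+\hat g_1^2)\,dP\to0 .$$

With two parameters, the leading pair thus solves (2.1) asymptotically and concentrates where the local correlation is largest. Part (i) does not contradict [6], whose assumptions exclude the extended variables.

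## 3. Extension to general kernels

Now let $k_{\mathcal Z}$ be any measurable kernel on $K$ that is bounded by one, has a separable RKHS, and gives $L$ infinite rank. Consider the following conditions as $\varepsilon\to0$.

**(L1)** $n(2\varepsilon)/n(\varepsilon)\to1$.

**(L2)** $\|[\Pi_\varepsilon,\phi]\|_2^2=o(n(\varepsilon))$ for every $\phi\in C(K)$.

If $\Pi(z,z')$ denotes the integral kernel of $\Pi$, then
$$\|[\Pi,\phi]\|_2^2=2\|(I-\Pi)\phi\Pi\|_2^2=\iint(\phi(z)-\phi(z'))^2\,\Pi(z,z')^2\,d\mu\,d\mu. \tag{3.1}$$
So (L1) says that the Tikhonov filter is nearly a projection, and (L2) says that this projection concentrates near the diagonal.

**Theorem 4.** *Fix $\mu$ and $k_{\mathcal Z}$, and take $\delta=\varepsilon=m^{-\theta}$ with $0<\theta<\frac12$. The following are equivalent.*

*(a) Conditions (L1) and (L2) hold.*

*(b) The conclusions of Theorem 1 hold for all $k_{\mathcal X},k_{\mathcal Y}$ as in Section 2.1 and all $P$ with marginal $\mu$ for which CA holds continuously.*

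*(c) With Kronecker kernels, $\hat I/\hat N\to0$ in probability whenever $X$ and $Y$ are conditionally independent Bernoulli variables with a common continuous parameter $p(Z)\in[\frac14,\frac34]$.*

**Theorem 5.** *The Gaussian kernel satisfies (L1) and (L2) for every $\mu$ with compact infinite support. More precisely, there is a constant $C$, depending only on $d$ and $\kappa$, such that whenever $n=n(\varepsilon)\ge1$,*
$$n(\varepsilon)-n(2\varepsilon)\le Cn^{1-1/d},\qquad \iint|z-z'|^2\,\Pi(z,z')^2\,d\mu\,d\mu\le Cn^{1-1/d}\log(2n). \tag{3.2}$$

Upper bounds for the individual $\lambda_l$ that do not depend on the measure are known [4]. The bounds (3.2) are relative to the actual $n(\varepsilon)$, however slowly it grows.

**Corollary 1.** *Use the Gaussian kernel and $\delta=\varepsilon=m^{-\theta}$ with $0<\theta<\frac12$. Assume CA, with $z\mapsto u_z$ Lipschitz into $L^2(\alpha)$. If $X\perp Y\mid Z$, then $\hat I=O(\hat N^{1-1/d}\log\hat N)$ almost surely. For $\mu$ as in Theorem 2, the test that rejects conditional independence when $\hat I>\hat N/\log\hat N$ almost surely errs only finitely often, under the null and under the alternative.*

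On the obstacles to such a test for unrestricted laws, see [17].

**Remark 4.** If $\lambda_l\asymp l^{-a}$, as for Laplace and Matérn kernels on a box with uniform $\mu$, then (L1) fails. Section 4.4 shows that $\hat I/\hat N\not\to0$ in this case even when $X$ and $Y$ are independent fair coins, independent of $Z$.

Mixtures of Gaussian and polynomial kernels, raised in [6], satisfy both conditions. A finite-rank perturbation of $L$ changes $n(\varepsilon)$ by $O(1)$ and changes $L(L+\varepsilon I)^{-1}$ by an operator of bounded rank. By Lemma 1 it changes $\Pi$ by $o(n)$ in trace norm.

## 4. Proof of main results

In this section and the appendix, the subscripts $X,Y$ refer to $\ddot X,\ddot Y$. Put $\varepsilon_X=\varepsilon_Y=\varepsilon$ and $\varepsilon_Z=\delta$. Define $T_U:\mathcal H_U\to L^2(P)$ by $T_Uf=f-\mathbf Ef$, so that $\Sigma_{U'U}=T_{U'}^*T_U$. Let
$$Q_U=T_U(\Sigma_{UU}+\varepsilon_UI)^{-1/2},\quad \widehat Q_U=T_U(\widehat\Sigma_{UU}+\varepsilon_UI)^{-1/2},\quad S_U=\mathbf E+Q_UQ_U^* .$$
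Then $\hat f_j=\widehat Q_X\hat\xi_j$, $\hat g_j=\widehat Q_Y\hat\eta_j$ and $0\le S_U\le\mathbf E_U$. The operator $S_U$ is ridge regression with a free intercept:
$$\langle g,(I-S_U)g\rangle=\inf_{f\in\mathcal H_U,\ b\in\mathbb R}\big\{\|g-f-b\|^2+\varepsilon_U\|f\|_{\mathcal H_U}^2\big\}. \tag{4.1}$$

By Lemma 5 in Appendix A, $\|\widehat{\mathbf V}\|\le1$, and almost surely
$$\|\widehat{\mathbf V}-Q_Y^*(I-S_Z)Q_X\|_2\to0,\qquad\|\widehat Q_U-Q_U\|_2\to0,\qquad \hat N^{1/2}-\|S_Z-\mathbf E\|_2\to0, \tag{4.2}$$
where the last statement concerns $\delta=\varepsilon$. We work on this event.

Since $I-S_Z$ annihilates constants, polar decomposition shows that $Q_Y^*(I-S_Z)Q_X$ has the same nonzero singular values as
$$A=S_Y^{1/2}(I-S_Z)S_X^{1/2}=S_Y^{1/2}\mathbf VS_X^{1/2}+S_Y^{1/2}DS_X^{1/2},\qquad D=\mathbf E_Z-S_Z. \tag{4.3}$$
The second term is the error caused by regularizing the numerator.

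On $L^2(\mu)$, let $S^\circ=L(L+\delta I)^{-1}$. By (4.1),
$$\langle g,(I-S_Z)g\rangle=\min_b\langle g-b,(I-S^\circ)(g-b)\rangle .$$
Hence $S_Z-S^\circ$ is a positive contraction of rank at most one.

### 4.1. Proof of Theorem 1

The argument uses only (L1) and (L2). These hold by Theorem 5, whose proof in Section 4.5 is independent of this section.

Put $\mathcal A=C(K)$. By (L2) and Dini's theorem we have the following two properties.

**(P1)** $\|[\Pi,\phi]\|_2^2=o(n)$ for every $\phi\in\mathcal A$.

**(P2)** If $g_k\in\mathcal A$ decreases pointwise to zero, then $\lim_k\limsup_{\varepsilon\to0}\int g_k\,d\nu_\varepsilon=0$.

The maps $z\mapsto u_z,1/u_z,v_z,1/v_z$ are $L^2$-continuous, because $u_z,v_z\ge1$. Continuity will be used only to ensure that the coefficient functions below belong to $\mathcal A$.

Fix orthonormal bases $(e_i)$ of $L^2(\alpha)$ and $(e_i')$ of $L^2(\beta)$ consisting of bounded functions. In finite dimensions, truncations in these bases eventually stabilize. Operators on $L^2(\mu)$ act on vector-valued functions in the variable $z$.

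**Lemma 1.** *Under (L1), both $\|S_Z-\Pi\|_1$ and $\sum_{l\le n}\varepsilon/\lambda_l$ are $o(n)$. Under (3.2), they are $O(n^{1-1/d})$.*

**Proof.** Both quantities are at most
$$1+\sum_{l\le n}\frac\varepsilon{\lambda_l}+\sum_{l>n}\frac{\lambda_l}\varepsilon\le1+2\sum_{j\in\mathbb Z}2^{-|j|}\big(n(2^j\varepsilon)-n(2^{j+1}\varepsilon)\big).$$
For small $\varepsilon$, (L1) gives $n(2^j\varepsilon)\le(3/2)^{|j|}n(\varepsilon)$ for all $j$. The first claim follows by dominated convergence. The second follows by inserting (3.2). □

Lemma 1 and (4.2) give $\hat N/n\to1$.

We next compare the regularizer of $\ddot X$ with that of $Z$. Define $J_X:L^2(\alpha\otimes\mu)\to L^2(P)$ by $J_Xg=g/u$, and define $J_Y$ by $J_Yg=g/v$. Both are contractions.

**Lemma 2.** *We have $J_X^*S_XJ_X\le I\otimes S_Z$.*

**Proof.** For $f\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Z}$ we have $\|f(x,\cdot)\|_{\mathcal H_{\mathcal Z}}\le\|f\|_{\mathcal H_X}$. Also $u\ge1$, which implies $\alpha(\mathcal X)\le1$. Writing $f_x=f(x,\cdot)$ and $g_x=g(x,\cdot)$, we obtain
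$$\begin{aligned}&2\langle g/u,f+b\rangle-\|f+b\|^2-\varepsilon\|f\|_{\mathcal H_X}^2\\&\qquad\le\int\Big\{2\langle g_x,f_x+b\rangle_{L^2(\mu)}-\|f_x+b\|_{L^2(\mu)}^2-\varepsilon\|f_x\|_{\mathcal H_{\mathcal Z}}^2\Big\}\,d\alpha(x).\end{aligned}$$
By (4.1), the integrand is at most $\langle g_x,S_Zg_x\rangle$, and the supremum of the left side over $f,b$ is $\langle J_Xg,S_XJ_Xg\rangle$. □

**Lemma 3.** *Under CA,*
$$\|S_X^{1/2}D^{1/2}\|_2^2\le\frac12\iint\|u_z-u_{z'}\|_{L^2(\alpha)}^2\,\Pi(z,z')^2\,d\mu\,d\mu+2M^2\|S_Z-\Pi\|_1. \tag{4.4}$$
*Under (L1), (P1) and (P2), the right side is $o(n)$.*

**Proof.** Let $u_i(z)=\int u_ze_i\,d\alpha$, so that $\sum_iu_i^2\le M^2$. Every $h\in L^2(\mu)$ equals $J_X(uh)$. Lemma 2 therefore gives $\mathbf E_ZS_X\mathbf E_Z\le\sum_iu_iS_Zu_i$, and the left side of (4.4) is at most
$$\sum_i\operatorname{tr}\big[u_iS_Zu_i(I-S_Z)\big].$$
If $0\le B\le I$, then $0\le\sum_iu_iBu_i\le M^2I$. Hence each of the two replacements of $S_Z$ by $\Pi$ costs at most $M^2\|S_Z-\Pi\|_1$. What remains is $\sum_i\|(I-\Pi)u_i\Pi\|_2^2$, which is the integral term in (4.4) by (3.1).

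For fixed $k$, the terms with $i\le k$ are $o(n)$ by (P1). The other terms sum to at most $n\int\sum_{i>k}u_i^2\,d\nu_\varepsilon$. Now apply (P2). □

Fix $k$ and identify $\operatorname{span}(e_1,\dots,e_k)\otimes L^2(\mu)$ with $L^2(\mu)^k$. Let $B_X$ and $H_X$ be the compressions of $J_X^*S_XJ_X$ and $J_X^*J_X$ to this space. Then $H_X$ is multiplication by the matrix
$$H_X(z)=\Big(\int\frac{e_ie_j}{u_z}\,d\alpha\Big)_{i,j\le k},$$
whose entries lie in $\mathcal A$. Define $B_Y$ and $H_Y$ in the same way. The next lemma explains why $k_{\mathcal X}$ and $k_{\mathcal Y}$ disappear from the limit.

**Lemma 4.** *For fixed $k$, $\|B_X-H_X\Pi\|_1=o(n)$, and likewise for $Y$.*

**Proof.** Fix $e=e_i$ and an orthonormal basis $(f_s)$ of $\mathcal H_{\mathcal X}$. Note that $\sum_sf_s^2\le1$. Define
$$g_r(z)=\min_{q\in\mathbb R^r}\Big\{\int\Big(\frac e{u_z}-\sum_{s\le r}q_sf_s\Big)^2u_z\,d\alpha+\frac{|q|^2}r\Big\}.$$
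This quadratic problem is uniformly strictly convex and has coefficients in $\mathcal A$. Hence $g_r$ and the minimizing coordinates $q_s(z)$ belong to $\mathcal A$. Since $\mathcal H_{\mathcal X}$ is dense in $L^2(u_z\alpha)$, the functions $g_r$ decrease pointwise to zero.

For $l\le n$, apply (4.1) to $g=e\varphi_l/u$ with the test function $\sum_{s\le r}f_s\otimes\Pi(q_s\varphi_l)$. The functions $\sqrt{\lambda_l}\varphi_l$ are orthonormal in $\mathcal H_{\mathcal Z}$, so summing over $l$ gives
$$\sum_{l\le n}\Big\langle\frac{e\varphi_l}u,(I-S_X)\frac{e\varphi_l}u\Big\rangle\le2n\int g_r\,d\nu_\varepsilon+2\sum_{s\le r}\|(I-\Pi)q_s\Pi\|_2^2+\sum_{s\le r}\sup_Kq_s^2\sum_{l\le n}\frac\varepsilon{\lambda_l}.$$
For fixed $r$, the last two terms are $o(n)$ by (P1) and Lemma 1. Letting $r\to\infty$ with (P2) and summing over $i\le k$, we get
$$\operatorname{tr}[\Pi(H_X-B_X)\Pi]=o(n).$$
Since $0\le H_X-B_X\le I$ and $\Pi$ has rank $kn$ on $L^2(\mu)^k$,
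$$\|(H_X-B_X)\Pi\|_1\le\big(kn\operatorname{tr}[\Pi(H_X-B_X)\Pi]\big)^{1/2}=o(n).$$
Finally, Lemmas 1 and 2 give
$$\|B_X(I-\Pi)\|_1\le\|B_X^{1/2}\|_2\,\|B_X^{1/2}(I-\Pi)\|_2\le k\big(\operatorname{tr}S_Z\cdot\operatorname{tr}[S_Z(I-\Pi)]\big)^{1/2}=o(n).\qquad\square$$

**Proof of Theorem 1.** Let $W(z):L^2(\alpha)\to L^2(\beta)$ have integral kernel $w_z-u_z\otimes v_z$. Then $\|W(z)\|_2\le M+M^2$ and $\mathbf V=J_YWJ_X^*$. Let $W_k(z)$ be the compression of $W(z)$ to the first $k$ basis vectors on each side, and put
$$\mathbf V_k=J_YW_kJ_X^*,\qquad A_k=S_Y^{1/2}\mathbf V_kS_X^{1/2},\qquad \omega_k(z)=\|W(z)-W_k(z)\|_2^2 .$$
The functions $\omega_k$ belong to $\mathcal A$ and decrease to zero. Lemmas 1 and 2 yield
$$\|(\mathbf V-\mathbf V_k)S_X^{1/2}\|_2^2\le\operatorname{tr}(\omega_kS_Z)=n\int\omega_k\,d\nu_\varepsilon+o(n). \tag{4.5}$$
The same estimate shows that $\|\mathbf VS_X^{1/2}\|_2^2$ and $\|\mathbf V_kS_X^{1/2}\|_2^2$ are $O(n)$, uniformly in $k$. By (4.3), Lemma 3 and (P2),
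$$\lim_{k\to\infty}\limsup_{\varepsilon\to0}n^{-1}\|A-A_k\|_2^2=0. \tag{4.6}$$

For $\phi\in\mathcal A$, the commutator $[\Pi,\phi]$ has rank at most $2n$, so its trace norm is $o(n)$ by (P1). Using Lemma 4 and moving every $\Pi$ to the right, we obtain for fixed integers $k,p\ge1$
$$\begin{aligned}\operatorname{tr}(A_k^*A_k)^p&=\operatorname{tr}(W_k^*B_YW_kB_X)^p\\&=\operatorname{tr}\big[(W_k^*H_YW_kH_X)^p\,\Pi\big]+o(n)\\&=n\int\operatorname{tr}(V_{k,z}^*V_{k,z})^p\,d\nu_\varepsilon+o(n).\end{aligned}\tag{4.7}$$
Here $V_{k,z}$ is the fibre of $\mathbf V_k$ at $z$. It satisfies $\|V_z-V_{k,z}\|_2^2\le\omega_k(z)$.

For operators $B,B'$ of norm at most $c$, telescoping gives
$$|\operatorname{tr}(B^*B)^p-\operatorname{tr}(B'^*B')^p|\le pc^{2p-2}(\|B\|_2+\|B'\|_2)\|B-B'\|_2 .$$
Apply this to $A,A_k$, to $V_z,V_{k,z}$, and to the first pair in (4.2). Then (4.6), (4.7) and (P2) prove (2.3) for $F(s)=s^{2p}$. Both $\hat I/\hat N$ and $\chi^2$ are bounded, so uniform approximation of $\psi$ by even polynomials proves (2.3) in general.

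To prove (2.4), repeat (4.7) with $p=1$ and with $S_Y$ replaced by $I$. This replaces $B_Y$ by $H_Y$ and leaves the leading term unchanged. Subtracting the two formulas and using (4.5), we find
$$\|(I-S_Y)^{1/2}\mathbf VS_X^{1/2}\|_2^2=o(n).$$
With $\widetilde V=Q_Y^*(I-S_Z)Q_X$ we have the identities
$$\mathbf VQ_X-Q_Y\widetilde V=(I-S_Y)\mathbf VQ_X-S_YDQ_X,\qquad Q_Y^*\mathbf VQ_X-\widetilde V=-Q_Y^*DQ_X .$$
Since $Q_XQ_X^*\le S_X$, the preceding estimate and Lemma 3 show that both operators have Hilbert–Schmidt norm $o(\sqrt n)$. By (4.2), the same holds for $\mathbf V\widehat Q_X-\widehat Q_Y\widehat{\mathbf V}$ and $\widehat Q_Y^*\mathbf V\widehat Q_X-\widehat{\mathbf V}$. It therefore holds for $(\widehat Q_Y^*\widehat Q_Y-I)\widehat{\mathbf V}$ too. Evaluating the first and last of these three operators on the $\hat\xi_j$ gives (2.4). □

### 4.2. Proof of Theorem 2

The functions $e^{-|z|^2/2}z^\gamma/\sqrt{\gamma!}$ form an orthonormal basis of $\mathcal H_{\mathcal Z}$ [16]. On $K$ they satisfy
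$$\sum_{|\gamma|>r}e^{-|z|^2}\frac{z^{2\gamma}}{\gamma!}\le\frac{\kappa^{2r+2}}{(r+1)!}. \tag{4.8}$$
Let $\mathcal P_r$ be the polynomials of degree at most $r$ and $N_r=\dim\mathcal P_r$. Let $\Gamma_r$ be the projection of $L^2(\mu)$ onto $e^{-|z|^2/2}\mathcal P_r$.

*Step 1: $\Pi$ is close to a polynomial projection.* Let $h=e^{-|z|^2/2}\sum_{|\gamma|\le r}q_\gamma z^\gamma$ with $r\ge1$. Expansion in Legendre polynomials on a cube inside $K$ gives $\sum q_\gamma^2\le C^r\|h\|^2$. Hence $\|h\|_{\mathcal H_{\mathcal Z}}^2\le C^rr!\|h\|^2$. Since $\|(I-\Pi)h\|^2\le\varepsilon\|h\|_{\mathcal H_{\mathcal Z}}^2$ and $\Pi\le L/\varepsilon$, this bound and (4.8) give
$$\operatorname{tr}[\Gamma_r(I-\Pi)]\le\varepsilon N_rC^rr!,\qquad \operatorname{tr}[\Pi(I-\Gamma_r)]\le\frac{\kappa^{2r+2}}{\varepsilon\,(r+1)!}.$$

Now take $r=\lfloor\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$ and $r_\pm=\lfloor(1\pm\tau)r\rfloor$, where $0<\tau<1$. By Stirling's formula, the first bound tends to zero at $r_-$ and the second tends to zero at $r_+$. Therefore
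$$\|\Pi-\Gamma_r\|_2^2=\operatorname{tr}[\Gamma_r(I-\Pi)]+\operatorname{tr}[\Pi(I-\Gamma_r)]\le N_{r_+}-N_{r_-}+o(1).$$
As $\tau$ is arbitrary, the left side is $o(N_r)$. It follows that $n\sim N_r\sim r^d/d!$ and $\|\Pi-\Gamma_r\|_1=o(n)$. In particular, $\nu_\varepsilon$ and $\pi_r=N_r^{-1}\Gamma_r(z,z)\mu(dz)$ differ by $o(1)$ in total variation.

*Step 2: the limit of $\pi_r$.* Let $\tilde\mu$ be the probability measure proportional to $e^{-|z|^2}\mu$, and put
$$\mathcal K_r(z)=\sup_{0\ne q\in\mathcal P_r}\frac{q(z)^2}{\int q^2\,d\tilde\mu}.$$
Then $\pi_r=N_r^{-1}\mathcal K_r\tilde\mu$. Berman, Boucksom and Witt Nyström [5, Theorem B] proved that these measures converge weakly to $\nu_K$ if $K$ is non-pluripolar and $\sup_K\mathcal K_r=e^{o(r)}$. Our $K$ is a convex body in $\mathbb R^d$. It is therefore non-pluripolar, and Markov's inequality gives $\sup_K\mathcal K_r\le Cr^{2d}$.

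On each compact subset of the interior of $K$ we even have $\mathcal K_r\le Cr^d$. To see this, restrict the integral to a small cube centered at $z$ and recall that the normalized Legendre polynomials are uniformly bounded at the origin. Thus the densities of the $\pi_r$ are locally uniformly bounded in the interior. Since $\nu_K(\partial K)=0$, weak convergence and Lusin's theorem give
$$\int g\,d\nu_\varepsilon\to\int g\,d\nu_K\quad\text{for every bounded Borel function }g. \tag{4.9}$$

*Step 3: removing continuity.* Let $\mathcal A$ be the bounded Borel functions on $K$. Property (P2) follows from (4.9) and dominated convergence. For $\phi\in\mathcal A$ and $\phi'\in C(K)$,
$$\|[\Pi,\phi]\|_2\le\|[\Pi,\phi']\|_2+2\sqrt n\,\|\phi-\phi'\|_{L^2(\nu_\varepsilon)}.$$
So (P1) follows from (L2), (4.9) and the density of $C(K)$ in $L^2(\nu_K)$.

Section 4.1 now applies with this $\mathcal A$ under CA alone, and (4.9) identifies the limit. Finally, $\nu_K$ and $\mu$ have the same null sets, so $\int\chi^2d\nu_K=0$ exactly when $X\perp Y\mid Z$. □

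### 4.3. Proof of Theorem 3

**Proof of (i).** We construct a function of $Z$ that is too oscillatory for $S_Z$ but is almost reproduced by $S_X$ and $S_Y$.

Let $t_0,t_1,\dots$ be obtained by orthonormalizing the functions $e^{-z^2/2}z^l$ in $L^2(\mu)$. Put $c_l=4^{-l}/l!$ and choose $r$ with $c_{r+1}<\varepsilon\le c_r$. Since $S_Z-S^\circ$ has rank at most one, it annihilates some unit vector $h\in\operatorname{span}(t_{r+2},t_{r+3})$. Lemma 6(b) in Appendix A gives
$$\langle h,S_Zh\rangle\le\varepsilon^{-1}\langle h,Lh\rangle\le Cc_{r+2}/c_{r+1}\to0 .$$

By the recurrence in Lemma 6(c), we can write $h=\sum_{i=0}^4z^ih_i$ with $h_i\in\operatorname{span}(t_{r-2},t_{r-1})$ and $\|h_i\|\le C$, where $C$ is absolute. By Lemma 6(a),
$$\varepsilon\|h_i\|_{\mathcal H_{\mathcal Z}}^2\le Cc_r/c_{r-1}\to0 .$$

Choose $f_i\in\mathcal H_{\mathcal X}$ with $\max_{[-1,1]}|f_i(z)-z^i|<\tau$. These functions are bounded and uniformly continuous. Hence, for all small $s$,
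$$\sup_{|z|\le1}\mathbb E\big(f_i(z+s\xi)-z^i\big)^2\le\tau^2 .$$
The test function $\sum_if_i\otimes h_i$ in (4.1) now yields
$$\|h-S_X^{1/2}h\|^2\le\langle h,(I-S_X)h\rangle\le C\tau^2+o(1),$$
and the same holds for $Y$. Therefore $\|A\|\ge\langle h,Ah\rangle\ge1-C\tau-o(1)$. Rescaling $\tau$ and using (4.2) completes the proof. □

**Proof of (ii).** We first show that $\|D^{1/2}Q_X\|\to0$. The image of a unit vector under $Q_X$ has the form $f+b$, where $\|f+b\|^2+\varepsilon\|f\|_{\mathcal H_X}^2=1$.

Fix $\tau>0$. Apply the Weierstrass theorem in the closed affine hyperplane $\{a:\int a\,d\alpha=1\}$ of $L^2(\alpha)$. It gives a polynomial $\tilde u_z=\sum_{|\gamma|\le p}a_\gamma z^\gamma$ with $\int\tilde u_z\,d\alpha=1$ and $\sup_K\|u_z-\tilde u_z\|_{L^2(\alpha)}\le\tau$.

Since $u\ge1$, the function $\mathbf E_Z(f+b)=\int(f+b)u\,d\alpha$ lies within $L^2(\mu)$-distance $\tau$ of
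$$\int(f+b)\tilde u\,d\alpha=b+\sum_{|\gamma|\le p}z^\gamma h_\gamma,\qquad h_\gamma=\int a_\gamma(x)f(x,\cdot)\,d\alpha(x).$$
Here $\|h_\gamma\|_{\mathcal H_{\mathcal Z}}^2\le C_\tau/\varepsilon$.

Let $h_\gamma'$ be the truncation of $h_\gamma$ at degree $r=\lceil\log(1/\varepsilon)\rceil$ in the basis of Section 4.2. By (4.8), $\sup_K|h_\gamma-h_\gamma'|\to0$. Also $\|z^\gamma h_\gamma'\|_{\mathcal H_{\mathcal Z}}^2\le C_\tau(r+p)^p/\varepsilon$. Using $b+\sum z^\gamma h_\gamma'$ in (4.1) for $U=Z$, we obtain
$$\|D^{1/2}(f+b)\|^2\le(\tau+o(1))^2+C_\tau\frac\delta\varepsilon(r+p)^p,$$
uniformly over the unit vectors. The last term tends to zero because $\theta'>\theta$. This proves the claim.

By (4.2), $\|\widehat{\mathbf V}-Q_Y^*\mathbf VQ_X\|\to0$. Moreover,
$$\|Q_Y^*\mathbf VQ_X\|=\|S_Y^{1/2}\mathbf VS_X^{1/2}\|\le\rho^*.$$
The product RKHSs are dense, so $S_X\to\mathbf E_{\ddot X}$ and $S_Y\to\mathbf E_{\ddot Y}$ strongly. Lower semicontinuity of the norm gives $\hat\sigma_1\to\rho^*$.

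Again by (4.2), $\|\hat f_1\|,\|\hat g_1\|\le1+o(1)$ and $\langle\hat g_1,\mathbf V\hat f_1\rangle=\hat\sigma_1+o(1)$. The last assertion follows from
$$2\langle\hat g_1,\mathbf V\hat f_1\rangle\le\int\rho_1(z)(\hat f_1^2+\hat g_1^2)\,dP.\qquad\square$$

### 4.4. Proof of Theorem 4

Section 4.1 proves that (a) implies (b). The laws in (c) satisfy CA continuously, so (b) implies (c).

Assume (c) and write $\varepsilon_m=m^{-\theta}$. Since $L$ has infinite rank, $\|S^\circ\|_2\to\infty$. Hence (4.2) gives $\|A\|_2=o(\|S^\circ\|_2)$ along $\varepsilon_m$.

Here $\mathbf V=0$, and by symmetry $\Theta:=\mathbf E_ZS_X\mathbf E_Z=\mathbf E_ZS_Y\mathbf E_Z$. Thus $\|A\|_2=\|D^{1/2}\Theta D^{1/2}\|_2$. Test functions $1_{x=1}g(z)$ in (4.1) give
$$\langle h,\Theta h\rangle\ge\sup_g\big\{2\langle ph,g\rangle-\|g\|^2-\varepsilon\|g\|_{\mathcal H_{\mathcal Z}}^2\big\}=\langle ph,S^\circ ph\rangle .$$
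The Hilbert–Schmidt norm is monotone on positive operators. Also, on $L^2(\mu)$, $D$ differs from $I-S^\circ$ by a contraction of rank at most one. Therefore
$$\big\|(I-S^\circ)^{1/2}p\,(S^\circ)^{1/2}\big\|_4^2\le\|A\|_2+1=o(\|S^\circ\|_2). \tag{4.10}$$

First take $p=\frac12$, and put $s_l=\lambda_l/(\lambda_l+\varepsilon_m)$. Then $\sum s_l^2(1-s_l)^2=o(\sum s_l^2)$, and so $\sum_{\lambda_l<4\varepsilon_m}s_l^2=o(\sum s_l^2)$. Consequently
$$\|S^\circ\|_2^2\le(1+o(1))\,n(4\varepsilon_m),\qquad n(\varepsilon_m)-n(4\varepsilon_m)=o(n(\varepsilon_m)).$$
Every small $\varepsilon$ lies in some interval $[\varepsilon_m,2\varepsilon_m]$. This proves (L1), and shows that $\Pi_\varepsilon-\Pi_{\varepsilon_m}$ has rank $o(n)$. It thus suffices to prove (L2) along $\varepsilon_m$.

For general $p$, use $\Pi\le2S^\circ$ and $I-\Pi\le2(I-S^\circ)$ in (4.10). We get
$$\|(I-\Pi)p\Pi\|_2^2\le\sqrt n\,\|(I-\Pi)p\Pi\|_4^2=o(n).$$
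Every continuous function is an affine function of such a $p$, so (L2) follows. □

### 4.5. Proof of Theorem 5

We use complex scalars. Let $\mathcal F$ be the Fock space of entire functions on $\mathbb C^d$, with orthonormal basis $\zeta^\gamma/\sqrt{\gamma!}$. Define $\Phi:L^2(\mu)\to\mathcal F$ by
$$(\Phi h)(\zeta)=\int e^{\zeta\cdot z-|z|^2/2}h(z)\,d\mu(z).$$
Then $L=\Phi^*\Phi$. Polynomials are dense in $L^2(\mu)$, so $L$ is injective. Hence $(\varphi_l)$ is a basis and $n(\varepsilon)\to\infty$. The functions $\psi_l=\lambda_l^{-1/2}\Phi\varphi_l$ are orthonormal. For $\omega\in\mathbb C^d$ and $\partial_\omega=\sum_j\omega_j\partial_j$,
$$\partial_\omega\Phi h=\Phi\big((\omega\cdot z)h\big). \tag{4.11}$$

*Step 1: the counting function.* We show that some directional derivative is large on most of $\operatorname{span}(\psi_1,\dots,\psi_n)$.

Put $b=\lceil4\kappa^2\rceil$. For a unit vector $\omega$, choose unitary coordinates in which $\partial_\omega=\partial_1$. Let $\Lambda_\omega$ project onto the closed span of the monomials of degree less than $b$ in the first coordinate. Then
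$$\|\partial_\omega G\|_{\mathcal F}^2\ge b\,\|(I-\Lambda_\omega)G\|_{\mathcal F}^2 .$$

Among the monomials of total degree $r$, the proportion with $\gamma_1<b$ is at most $bd/(r+1)$. The unitary group acts irreducibly on homogeneous polynomials of degree $r$. By Schur's lemma, the average of $\Lambda_\omega$ over the unit sphere acts there as a scalar not exceeding $bd/(r+1)$. There are at most $(r+1)^d$ monomials of degree at most $r$, so the $i$-th largest eigenvalue of this average is at most $bd\,i^{-1/d}$.

It follows that for some $\omega$,
$$\sum_{l\le n}\|\Lambda_\omega\psi_l\|_{\mathcal F}^2\le2bd\,n^{1-1/d}.$$
For $d\ge2$ this comes from summing the eigenvalue bounds. For $d=1$ it holds because $\Lambda_\omega$ has rank $b$.

Hence $\|\Lambda_\omega G\|_{\mathcal F}^2\le\frac12\|G\|_{\mathcal F}^2$ on a subspace of $\operatorname{span}(\psi_1,\dots,\psi_n)$ of codimension at most $4bd\,n^{1-1/d}$. Write such a $G$ as $\Phi h$ with $h=\Pi h$, and set $\tilde h=(\omega\cdot z)h$. By (4.11),
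$$\langle\tilde h,L\tilde h\rangle=\|\partial_\omega G\|_{\mathcal F}^2\ge\frac b2\|G\|_{\mathcal F}^2\ge\frac{b\varepsilon}2\|h\|^2\ge2\varepsilon\|\tilde h\|^2 .$$
This also shows that $h\mapsto\tilde h$ is injective on the subspace. The min–max principle gives
$$n(2\varepsilon)\ge n-4bd\,n^{1-1/d}.$$
This is the first bound in (3.2), and it implies (L1).

*Step 2: the commutator.* We use a sum rule of Thomas–Reiche–Kuhn type, in the spirit of [11]. Fix a coordinate $j$ and put $a_{kl}=\langle\varphi_k,z_j\varphi_l\rangle=a_{lk}$, with the $\varphi_l$ real. By (4.11),
$$\partial_j\psi_l=\sum_k\sqrt{\lambda_k/\lambda_l}\;a_{kl}\psi_k .$$
The adjoint of $\partial_j$ is multiplication by $\zeta_j$, and $\|\zeta_j\psi_l\|_{\mathcal F}^2=\|\partial_j\psi_l\|_{\mathcal F}^2+1<\infty$. Bessel's inequality for $\zeta_j\psi_l$ therefore gives
$$\sum_ka_{kl}^2\Big(\frac{\lambda_l}{\lambda_k}-\frac{\lambda_k}{\lambda_l}\Big)\le1 .$$
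Sum over $l\le n$. The terms with $k\le n$ cancel by antisymmetry, leaving
$$\sum_{l\le n<k}a_{kl}^2\Big(\frac{\lambda_l}{\lambda_k}-\frac{\lambda_k}{\lambda_l}\Big)\le n,$$
where every term is nonnegative.

Let $s=\lceil\log_2(2n)\rceil$. In $\sum_{l\le n<k}a_{kl}^2$, the pairs with $\lambda_l\ge2^s\varepsilon$ contribute at most $2^{1-s}n\le1$. Since $\sum_ka_{kl}^2\le\kappa^2$, Step 1 bounds the contribution of the remaining pairs by
$$\kappa^2\big(n(\varepsilon)-n(2^s\varepsilon)\big)\le Cs\,n^{1-1/d}.$$
Summing over $j$ and using (3.1) proves the second bound in (3.2).

For $\phi\in C(K)$ and $\tau>0$ we have $(\phi(z)-\phi(z'))^2\le\tau+C_\tau|z-z'|^2$. Since $\iint\Pi(z,z')^2d\mu\,d\mu=n$, condition (L2) follows. □

**Proof of Corollary 1.** If $\mathbf V=0$, then $\|A\|_2\le\|S_X^{1/2}D^{1/2}\|_2$ by (4.3). Insert (3.2) and Lemma 1 into (4.4), and apply (4.2). This gives the stated bound, which is $o(\hat N/\log\hat N)$. Under conditional dependence, $\hat I/\hat N$ has a positive limit by Theorem 2. □

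## 5. Conclusions

For the extended variables and a continuous $Z$, conditional kernel CCA approximates an operator that is either zero or noncompact. Its empirical spectrum nevertheless recovers the distribution of the local canonical correlations. The statistic of [9] becomes a consistent measure of conditional dependence after division by $\operatorname{tr}R_Z^2$. In this setting the results also address the three questions of [6]: a contingency bound replaces the source conditions, (L1) and (L2) describe exactly the admissible kernels for $Z$, and weaker regularization of the numerator makes the leading correlation consistent.

Several questions remain open. The normalizer grows only like a power of $\log m/\log\log m$, so convergence should be expected to be slow, and we have proved a rate only under conditional independence. Shrinking bandwidths may do better. We have not determined the limit for unbounded $Z$ or without overlap, nor the null distribution of $\hat I$.

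## Appendix A

**Lemma 5.** *Let $\varepsilon=m^{-\theta}$ and $\delta=m^{-\theta'}$ with $0<\theta\le\theta'<\frac12$. Then $\|\widehat{\mathbf V}\|\le1$, and (4.2) holds almost surely.*

**Proof.** The operator $\widehat{\mathbf V}$ is $Q_Y^*(I-S_Z)Q_X$ for the empirical law, so it is a contraction.

Let $\Delta=\max_{U,U'}\|\widehat\Sigma_{U'U}-\Sigma_{U'U}\|_2$. For kernels bounded by one, $\Delta\le Cm^{-1/2}\log(6/t)$ with probability at least $1-t$ [6, Lemma 5]. The Borel–Cantelli lemma gives $\Delta/\delta\to0$ almost surely.

Write $\Omega_U=\Sigma_{UU}+\varepsilon_UI$, let $\widehat\Omega_U$ be its empirical version, and put $\Xi_U=\Omega_U^{-1/2}\widehat\Omega_U^{1/2}$. Between eigenbases of $\Omega_U$ and $\widehat\Omega_U$, the entries of $\widehat\Omega_U^{1/2}-\Omega_U^{1/2}$ are those of $\widehat\Omega_U-\Omega_U$ divided by numbers at least $2\sqrt{\varepsilon_U}$. Hence $\|\Xi_U-I\|_2\le\Delta/(2\delta)\to0$.

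The operators $\widehat V_{U'U}=\widehat\Omega_{U'}^{-1/2}\widehat\Sigma_{U'U}\widehat\Omega_U^{-1/2}$ are contractions, and
$$\|\Xi_{U'}\widehat V_{U'U}\Xi_U^*-Q_{U'}^*Q_U\|_2\le\Delta/\delta .$$
Thus $\|\widehat V_{U'U}-Q_{U'}^*Q_U\|_2\to0$. The three claims in (4.2) now follow from
$$\widehat{\mathbf V}=\widehat V_{YX}-\widehat V_{YZ}\widehat V_{ZX},\qquad\widehat Q_U=Q_U(\Xi_U^*)^{-1},\qquad\hat N=\|\widehat V_{ZZ}\|_2^2.\qquad\square$$

**Lemma 6.** *Let $\mu$ be uniform on $[-1,1]$, and use the notation of Sections 4.2 and 4.3. There is an absolute constant $C$ such that, for $l\ge1$:*

*(a) $\|h\|_{\mathcal H_{\mathcal Z}}^2\le C\|h\|^2/c_l$ for $h\in\operatorname{span}(t_0,\dots,t_l)$;*

*(b) $\operatorname{tr}[L(I-\Gamma_{l-1})]\le Cc_l$;*

*(c) $zt_l=a_{l+1}t_{l+1}+a_lt_{l-1}$, where $1/C\le a_l\le1$.*

**Proof.** The measure $e^{-z^2}\mu$ is comparable to $\mu$ and is dominated by a multiple of the arcsine law.

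(a) In the normalized Legendre polynomial of degree $l$, the coefficient of $z^{l-2j}$ has modulus
$$\sqrt{2l+1}\;2^{-l}\binom{2l-2j}{l-j}\binom{l-j}j\le\sqrt2\;2^l\binom{l-j}j .$$
Since $\binom{l-j}j^2(l-2j)!\le l!/j!^2$, the squared Fock norm of this polynomial is at most $C/c_l$. Now use the Cauchy–Schwarz inequality and $\sum_{k\le l}1/c_k\le C/c_l$.

(b) The trace equals $\sum_j\operatorname{dist}(z^j,\mathcal P_{l-1})^2/j!$, with distances taken in $L^2(e^{-z^2}\mu)$. For $k\ge1$, the coefficient of the $k$-th Chebyshev polynomial in $z^{k+2i}$ is $2^{1-k-2i}\binom{k+2i}i$. Using $(k+2i)!\,k!\le4^i(k+i)!^2$, we bound the trace by
$$C\sum_{k\ge l}\sum_{i\ge0}\frac{4^{-k-2i}}{(k+2i)!}\binom{k+2i}i^2\le C\sum_{k\ge l}c_k\sum_{i\ge0}\frac{4^{-i}}{i!^2}\le Cc_l .$$

(c) This is the three-term recurrence for a symmetric measure on $[-1,1]$. Its coefficient $a_l$ is the ratio of the minimal $L^2(e^{-z^2}\mu)$-norms of monic polynomials of degrees $l$ and $l-1$. By comparison with the Legendre polynomials, the minimal norm in degree $l$ is comparable to $2^{-l}$. □
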